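\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}[subsection]
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{remark}{Remark}[subsection]

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\nz}{\mathrm{nz}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Local Support Recovery in One-bit Compressed Sensing:\\ A Nearly Tight Tradeoff between Measurements and Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In universal one-bit compressed sensing (1bCS), a single matrix $A\in\R^{m\times n}$ compresses every $k$-sparse real vector $x$ to the bits $\sgn(Ax)$. We determine, up to logarithmic factors, the cost of random access to this compressed representation. Given an index $j$, a randomized decoder probes $t$ measurements. It must accept every $j\in\supp(x)$ and reject all but $\epsilon|\supp(x)|$ of the other indices, with error probability at most $\delta$ on each of these queries.

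For fixed $t$, fixed $\delta<1/(t+2)$ and $1/(2k)\le\epsilon\le1$, we prove that: (i) $O((k/\epsilon+k^{1+1/t})\log^2n)$ one-bit measurements suffice; (ii) $\Omega(\min\{n,\,k/\epsilon+k^{1+1/t}\})$ are necessary; and (iii) $\Omega(\min\{n,\,k^{1+1/t}/\log n\})$ are necessary even if the decoder adaptively reads the \emph{unquantized} entries of $Ax$. In group testing, one probe and $O(k\epsilon^{-1}\log n)$ tests suffice for the same task. Cancellations in the measurements, known as accidental zeros, therefore force a polynomial tradeoff between compression and decoding that group testing does not have. As a by-product, we obtain a universal matrix with $k\epsilon^{-1}\polylog(n)$ rows and a randomized decoder that outputs a whole $\epsilon$-superset of the support in time $k\,\polylog(n)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

One-bit compressed sensing (1bCS)~\cite{BB08} asks what can be learned about a $k$-sparse vector $x\in\R^n$ from $\sgn(Ax)$. This paper concerns $\supp(x)$ in the \emph{universal} setting, where one matrix must serve all $k$-sparse real signals, with no restriction on their nonzero values. Exact support recovery takes $k^2$ measurements, up to logarithmic factors~\cite{ABK17}. To go below this barrier without losing any support element, Flodin, Gandikota and Mazumdar~\cite{FGM19} proposed recovering a small \emph{superset} of the support. Matsumoto, Mazumdar and Pal~\cite{MMP22} showed that $O(\max\{k/\epsilon,k^{3/2}\}\log(n/k))$ measurements determine a superset with at most $\epsilon|\supp(x)|$ extra elements.

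Li and Mazumdar~\cite{LM25} regard $\sgn(Ax)$ as a compressed description of the support, whose value depends on how quickly it can be decoded. Following earlier work of Nakos~\cite{Nak17}, they gave universal schemes for exact and approximate recovery with decoding time $\mathrm{poly}(k,\log n)$, using tools from group testing. They singled out \emph{accidental zeros} as the obstacle to combining optimal compression with fast decoding. An accidental zero is a measurement that vanishes although it involves the support. They asked for superset recovery in sublinear time and, more broadly, for an understanding of how efficient decoding interacts with optimal compression.

We study this interaction for the most demanding kind of fast decoding, namely random access. The decoder receives one index and must decide, after reading a few measurements, whether the index belongs to the superset. We find the tradeoff up to logarithmic factors: $t$ probes go with $k^{1+1/t}$ measurements. The exponent comes entirely from accidental zeros, and it does not improve when the quantizer is removed.

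\subsection{Basic Notations}
We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. Rows of a matrix carry superscripts and columns carry subscripts. Thus $A^r$ is a row, $A_j$ is a column, and $A^R_S$ is the submatrix on rows $R$ and columns $S$. A row \emph{meets} $S$ if it is nonzero in some column of $S$. We identify $\R^S$ with the vectors of $\R^n$ supported within $S$, write $x_S$ for the projection of $x$ onto $\R^S$, and write $\mathbf e_j$ for a standard basis vector. The symbol $\tilde O$ hides powers of $\log n$. We assume $2\le k\le n$ throughout.

We use the following Chernoff bound. If $Y$ is a sum of independent indicators and $\E Y\le a$, then
\begin{equation}\label{eq:chernoff}
\Pr(Y\ge 2a)\le e^{-a/3}.
\end{equation}

\subsection{Local Support Recovery in One-Bit Compressed Sensing}\label{sec:model}

Let $\sgn(a)$ be $1$ for $a\ge0$ and $-1$ otherwise. As in~\cite{MMP22,LM25}, each row $A^r$ stands for the two bits $\sgn(A^rx)$ and $\sgn(-A^rx)$. They determine $\nz(A^rx)$, the indicator that $A^rx\ne0$. A \emph{one-bit probe} of row $r$ returns these two bits. A \emph{linear probe} returns the real number $A^rx$.

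\begin{definition}\label{def:local}
Let $t\ge1$ be an integer, $0<\epsilon\le1$ and $0<\delta<1/2$. A \emph{$(k,\epsilon,t,\delta)$-local scheme} consists of a matrix $A\in\R^{m\times n}$ and a randomized decoder. On input $j\in[n]$, the decoder makes at most $t$ probes, possibly adaptively, and then accepts or rejects. For every $k$-sparse $x\in\R^n$, its acceptance probability $P_j(x)$ must satisfy:
\begin{itemize}
\item $P_j(x)\ge1-\delta$ for every $j\in\supp(x)$;
\item $P_j(x)\le\delta$ for all but at most $\epsilon|\supp(x)|$ indices $j\notin\supp(x)$.
\end{itemize}
The scheme is called \emph{one-bit} or \emph{linear} according to the type of its probes.
\end{definition}

The matrix is fixed, and the only randomness is that of the decoder. The set $\{j:P_j(x)>1/2\}$ is an $\epsilon$-superset of the support in the sense of~\cite{MMP22}. For $\epsilon=1/(2k)$ it equals the support. Every one-bit scheme is also a linear scheme. Decoders of linear schemes are assumed to be Borel measurable, and our lower bounds place no limit on computation. Running times refer to the Word-RAM model, with unit-cost random choices and precomputed tables describing the matrix.

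Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $t\ge1$ and $0<\delta<1/(t+2)$, and let $1/(2k)\le\epsilon\le1$. With constants depending only on $t$ and $\delta$:
\begin{enumerate}
\item[(i)] There is a one-bit $(k,\epsilon,t,\delta)$-local scheme with $m=O((k/\epsilon+k^{1+1/t})\log^2n)$ and constant query time.
\item[(ii)] Every one-bit $(k,\epsilon,t,\delta)$-local scheme has $m=\Omega(\min\{n,\ k/\epsilon+k^{1+1/t}\})$.
\item[(iii)] Every linear $(k,\epsilon,t,\delta)$-local scheme has $m=\Omega(\min\{n,\ k^{1+1/t}/\log n\})$.
\end{enumerate}
More generally, fix any $0<\delta<1/2$ and put
\begin{equation}\label{eq:gamma}
\gamma:=\frac{1-2\delta}{1-\delta}.
\end{equation}
If $t/\gamma$ is not an integer, the same three bounds hold with $k^{1+1/\lfloor t/\gamma\rfloor}$ in place of $k^{1+1/t}$.
\end{theorem}

The first assertion is a case of the second, since $0<\delta<1/(t+2)$ is equivalent to $t<t/\gamma<t+1$. For small $\delta$, and up to logarithmic factors, one probe makes superset recovery as expensive as exact recovery. Two probes already attain the measurement bound of~\cite{MMP22}, and three probes improve on it for constant $\epsilon$. With $k\,\polylog(n)$ measurements and constant $\epsilon$, the right number of probes is of order $\log k/\log\log n$ (Corollary~\ref{cor:nearlinear}). Table~\ref{tab:comparison} lists the results.

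\begin{table}[htbp]
\centering
\small
\begin{tabular}{@{}llll@{}}
\toprule
\multicolumn{4}{c}{\textbf{Local $\epsilon$-superset recovery (fixed $t$ and $\delta<1/(t+2)$)}}\\
\midrule
Model & Probes & Upper bound on $m$ & Lower bound (capped at $\Omega(n)$)\\
\midrule
Group testing & $1$ & $O(k\epsilon^{-1}\log n)$ (Remark~\ref{rem:gt}) & --\\
One-bit & $t$ & $O((k/\epsilon+k^{1+1/t})\log^2n)$ (Thm.~\ref{thm:upper}) & $\Omega(k/\epsilon+k^{1+1/t})$ (Thm.~\ref{thm:onebit})\\
Linear & $t$ & as for one-bit & $\Omega(k^{1+1/t}/\log n)$ (Thm.~\ref{thm:linear})\\
\midrule
\multicolumn{4}{c}{\textbf{Universal recovery of the whole set}}\\
\midrule
Source & Output & \# Measurements & Decoding time\\
\midrule
\cite{MMP22} & superset & $O(\max\{k/\epsilon,k^{3/2}\}\log\frac nk)$ & at least linear in $n$\\
\cite{LM25} & exact & $O(k^2\log\frac nk\log n)$ & $O(k^3\log\frac nk\log n)$\\
Cor.~\ref{cor:list} & superset & $\tilde O(k/\epsilon)$ & $\tilde O(k)$, randomized\\
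Cor.~\ref{cor:list} & exact & $\tilde O(k^2)$ & $\tilde O(k)$, randomized\\
\bottomrule
\end{tabular}
\caption{The tradeoff proved in this paper, and its consequence for decoding the whole support.}
\label{tab:comparison}
\end{table}

\begin{remark}\label{rem:gt}
Without accidental zeros, that is, for group testing or nonnegative signals, one probe suffices with $O(k\epsilon^{-1}\log n)$ rows for fixed $\delta$. This is a standard hashing argument (compare~\cite{BMRV02,MMP22}). Take $D$ random functions $[n]\to[\lceil2k/\delta\rceil]$, with one row per bucket, and probe the bucket of $j$ under a random one of them. Support elements are always accepted. Fix disjoint $S,T$ with $|S|\le k$ and $|T|=\lfloor\epsilon|S|\rfloor+1$. By~\eqref{eq:chernoff}, the probability that each $j\in T$ collides with $S$ under at least $\delta D$ functions is at most $e^{-\delta D|T|/6}$. There are at most $n^{2|T|/\epsilon}$ pairs of these sizes, so $D=O(\log n/(\epsilon\delta))$ is enough.
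\end{remark}

\begin{remark}
Randomness is needed. Suppose $m<n$ and $t<k$, and let $A_j$ lie in the span of the other columns. On the zero signal, with positive probability the decoder rejects $j$ after probing some set $R$. Since $|R|<k$, there is a $k$-sparse $z$ with $z_j=1$ and $A^Rz=0$. The decoder then rejects $j$ on $z$ with positive probability.
\end{remark}

\paragraph{Related work.}
Membership with few bit probes was studied by Buhrman, Miltersen, Radhakrishnan and Venkatesh~\cite{BMRV02}, and as a source coding problem in~\cite{PC15}. There the encoder is an arbitrary function of the set. Makhdoumi et al.~\cite{MHMP13} showed that linear encoders over $\mathbb F_2$ with constant locality cannot compress a Bernoulli source. Queries to individual coordinates in compressed sensing are discussed in~\cite{BJCC12} for a fixed signal and a random matrix. Neither work addresses the universal superset guarantee.

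The closest techniques come from relaxed locally decodable codes~\cite{BGHSV06}. Our construction inspects a chain of nested neighborhoods of the queried index, an idea used for codes in~\cite{BGHSV06,KM24}. Our lower bound for linear probes follows the sampling approach of~\cite{KT00,GL21}. It uses the robust daisy lemma of Goldberg, Gur and Saraogi~\cite{GGS25}, who proved that linear $t$-query relaxed codes have length $k^{1+\Omega(1/t)}$; see~\cite{GGS26} for adaptive decoders. Those arguments run the decoder on corrupted codewords and enumerate symbols of a finite alphabet. Neither step is available here, because our decoder only promises to work on vectors $Ax$, whose entries are real. We replace both steps by a linear-algebraic construction of sparse signals that hide from the sample (Section~\ref{sec:hide}).

\paragraph{Organization.}
Section~\ref{sec:upper} presents our scheme, which we call \textsc{LDOCS} (Locally Decodable One-bit Compressed Sensing). Part (i) of Theorem~\ref{thm:main} is Corollary~\ref{cor:delta}. Section~\ref{sec:lower} proves parts (ii) and (iii) as Theorems~\ref{thm:onebit} and~\ref{thm:linear}. Section~\ref{sec:conclusion} concludes.

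\section{LDOCS: Local superset recovery}\label{sec:upper}

A signal can cancel every measurement that involves $j$, but only by placing other support elements in the same rows. We arrange that these elements lie in a small cluster around $j$, so that the cluster becomes overloaded. A second probe tests for this overload. Cancelling that test in turn overloads a larger cluster, which a third probe examines, and so on. Each step multiplies the number of elements needed by a factor $\rho\ge k^{1/t}$, so a $k$-sparse signal cannot defeat all $t$ probes.

\subsection{Combinatorial matrices}

The first ingredient is a standard family of hash functions.

\begin{lemma}\label{lem:hash}
For integers $\rho,q\ge2$ and $M_0:=\lceil12q\rho\ln n\rceil$, there are functions $g_1,\dots,g_{M_0}:[n]\to[2q\rho]$ with the following property. If $j\notin U\subseteq[n]$ and $|U|\le\rho$, then $g_a(j)\in g_a(U)$ for at most $M_0/q$ values of $a$.
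\end{lemma}

\begin{proof}
Choose the functions at random. By~\eqref{eq:chernoff}, two fixed indices collide at least $M_0/(q\rho)$ times with probability at most $e^{-M_0/(6q\rho)}\le n^{-2}$. Hence for some choice no pair does. Now sum over the elements of $U$.
\end{proof}

The second ingredient detects a large load with one probe, whatever the nonzero values are. The union bound over infinitely many vectors uses a dimension count, in the spirit of zero-pattern bounds~\cite{RBG01}.

\begin{lemma}\label{lem:detector}
Let $q\ge4$ and $s'\ge1$ be integers, and let $0<s<s'$. There is a matrix $G\in\{0,1,\dots,8q\}^{M\times n}$ with $M=O(qs'\log(qs'n))$ such that:
\begin{enumerate}
\item[(a)] for every $v\in\R^n$ with $s<|\supp(v)|\le s'$, at most $M/q$ entries of $Gv$ are zero;
\item[(b)] every column of $G$ has at most $2qM/s$ nonzero entries.
\end{enumerate}
We call $G$ an \emph{$(s,s',q)$-load detector}.
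\end{lemma}

\begin{proof}
Let $M=\lceil Cqs'\ln(qs'n)\rceil$ for a large absolute constant $C$. Independently, make each entry nonzero with probability $p=\min\{1,q/s\}$, and in that case uniform in $[8q]$. Since $pM\ge M/s'$, inequality~\eqref{eq:chernoff} shows that (b) fails with probability at most $ne^{-M/(3s')}<1/2$.

Fix a vector whose support $T$ has more than $s$ elements. A random row misses $T$ with probability at most $e^{-q}\le1/(8q)$. If the row meets $T$, condition on everything except the value of one nonzero entry in $T$. At most one of its $8q$ values makes the inner product zero. So the row annihilates the vector with probability at most $1/(4q)$.

Consider a pair $(T,I)$, where $T\subseteq[n]$, $s<|T|\le s'$, $I\subseteq[M]$ and $|I|\le s'$. If $G^I$ annihilates some vector with support exactly $T$, select one such vector $v_{T,I}$ by a rule that depends only on $G^I$. The rows outside $I$ are independent of $v_{T,I}$. By~\eqref{eq:chernoff}, the probability that at least $M/(2q)$ of them annihilate it is at most $e^{-M/(12q)}$. There are at most $((n+1)(M+1))^{s'}$ pairs. For large $C$, with probability greater than $1/2$ this event occurs for no pair.

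In that case (a) holds. Indeed, suppose that $v$ violates (a), and let $T$ be its support. Among the rows that annihilate $v$, choose a set $I$ of at most $s'$ rows whose restrictions to $T$ span the restrictions of all of them. Then $v_{T,I}$ is defined, and every row that annihilates $v$ annihilates $v_{T,I}$. More than $M/q-s'\ge M/(2q)$ such rows lie outside $I$, a contradiction.
\end{proof}

\subsection{Nested clusters}

We now set the parameters
\begin{equation}\label{eq:params}
q:=\lceil4t/\delta\rceil\ge8,\qquad
\rho:=\max\{\lceil k^{1/t}\rceil,\ \lceil16q^3/\epsilon\rceil\}.
\end{equation}
Assume for now that $\rho<k$. Let $h$ be the least integer with $\rho^h\ge k$, so that $2\le h\le t$. For $1\le\ell<h$ define
\begin{equation}\label{eq:N}
N_\ell:=q^4\rho^{h-1-\ell}\lceil k/\rho^{h-1}\rceil,
\qquad\text{so that}\qquad
q^4k/\rho^\ell\le N_\ell\le2q^4k/\rho^\ell.
\end{equation}
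A \emph{tree} is a map $f_d:[n]\to[N_1]$. It induces maps $f_{d,\ell}(j):=\lceil f_d(j)/\rho^{\ell-1}\rceil\in[N_\ell]$, whose fibers are the \emph{level-$\ell$ clusters} of the tree. Each cluster is contained in a cluster of the next level. We need trees for which few clusters cannot capture many indices.

\begin{lemma}\label{lem:trees}
Let $D:=q\lceil4\ln n\rceil$. There are trees $f_1,\dots,f_D$ with the following property. Let $1\le\ell<h$, let $0\le u\le N_\ell/q^2$ be an integer, and let $C_1,\dots,C_D\subseteq[N_\ell]$ have size at most $u$. Then at most $8qu$ indices $j$ satisfy $f_{d,\ell}(j)\in C_d$ for at least $D/q$ values of $d$.
\end{lemma}

\begin{proof}
The case $u=0$ is trivial. Let $u\ge1$; we may assume that $|C_d|=u$ for all $d$. Choose all values $f_d(j)$ independently and uniformly, and put $\theta=u/N_\ell$. As $\theta\le q^{-2}\le1/64$, we have $q\le\theta^{-1/2}$ and $e\le\theta^{-1/4}$. For fixed sets $C_d$, an index satisfies the condition with probability at most
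\[
\binom{D}{D/q}\theta^{D/q}\le(eq\theta)^{D/q}\le\theta^{D/(4q)},
\]
independently of the other indices. The sets $C_d$ can be chosen in at most $(e/\theta)^{uD}\le\theta^{-5uD/4}$ ways. The probability that some choice admits $8qu$ such indices is therefore at most
\[
\theta^{-5uD/4}\cdot n^{8qu}\cdot\theta^{2uD}\le e^{-3uD}n^{8qu}\le n^{-4qu}.
\]
Summing over $u\ge1$ and over the fewer than $q$ levels gives a total below $1$.
\end{proof}

\subsection{The LDOCS scheme}

Algorithm~\ref{alg:matrix} builds the sensing matrix, and Algorithm~\ref{alg:decode} answers a query.

\begin{algorithm}[htbp]
\caption{LDOCS: Sensing matrix (for $\rho<k$)}\label{alg:matrix}
\begin{algorithmic}[1]
\Require $n$, $k$, and the parameters $q,\rho,h,N_\ell$ of~\eqref{eq:params} and~\eqref{eq:N}.
\State Take $g_1,\dots,g_{M_0}$ from Lemma~\ref{lem:hash} and $f_1,\dots,f_D$ from Lemma~\ref{lem:trees}.
\State For $1\le\ell<h$, take a $(\rho^\ell,\min\{\rho^{\ell+1},k\},q)$-load detector $G^{(\ell)}$, with $M_\ell$ rows.
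\For{$d\in[D]$, $c\in[N_1]$, $a\in[M_0]$, $b\in[2q\rho]$}
\State Let row $(0,d,c,a,b)$ of $A$ be the indicator of $\{i:f_{d,1}(i)=c,\ g_a(i)=b\}$.
\EndFor
\For{$1\le\ell<h$, $d\in[D]$, $c\in[N_\ell]$, $r\in[M_\ell]$}
\State Let row $(\ell,d,c,r)$ of $A$ equal row $r$ of $G^{(\ell)}$ on $\{i:f_{d,\ell}(i)=c\}$, and zero elsewhere.
\EndFor
\State \Return $A$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{LDOCS: Local decoding algorithm}\label{alg:decode}
\begin{algorithmic}[1]
\Require An index $j$, and probe access to $\nz(Ax)$.
\State Choose $d\in[D]$ and $a\in[M_0]$ uniformly.
\State Probe row $(0,d,f_{d,1}(j),a,g_a(j))$. \Comment{probe $0$}
\For{$\ell=1,\dots,h-1$}
\State Choose $r\in[M_\ell]$ uniformly and probe row $(\ell,d,f_{d,\ell}(j),r)$. \Comment{probe $\ell$}
\EndFor
\State Accept if some probed measurement is nonzero, and reject otherwise.
\end{algorithmic}
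\end{algorithm}

\begin{theorem}\label{thm:upper}
\emph{(LDOCS)} For all $t\ge1$, $0<\epsilon\le1$ and $0<\delta<1/2$, there is a one-bit $(k,\epsilon,t,\delta)$-local scheme with
\[
m=O\bigl((t/\delta)^{11}\,(k/\epsilon+k^{1+1/t})\log^2n\bigr).
\]
The entries of $A$ are nonnegative integers of size $O(t/\delta)$. The decoder is nonadaptive, runs in time $O(t)$, and accepts exactly when one of the probed measurements is nonzero.
\end{theorem}

\begin{proof}
If $\rho\ge k$, apply Lemma~\ref{lem:hash} with $k$ in place of $\rho$, and take one row for each bucket of each function. Probe the bucket of $j$ under a random function. With probability at least $1-1/q$ this measurement equals $x_j$. There are $O(q^2k^2\log n)=O(q^2k\rho\log n)$ rows, which is within the bound. From now on let $\rho<k$, and use Algorithms~\ref{alg:matrix} and~\ref{alg:decode}. Fix a $k$-sparse $x$ with support $S$.

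\emph{Support elements are accepted.}
Let $j\in S$, and condition on $d$. For $1\le\ell<h$, let $s_\ell$ be the number of elements of $S$ in the level-$\ell$ cluster of $j$. Put $s_h:=|S|$. Then $s_1\le\dots\le s_h\le k\le\rho^h$. Let $\ell\ge0$ be the least integer with $s_{\ell+1}\le\rho^{\ell+1}$.

If $\ell=0$, Lemma~\ref{lem:hash} shows that with probability at least $1-1/q$ the row of probe $0$ meets $S$ only in $j$. The measurement is then $x_j\ne0$. If $\ell\ge1$, minimality gives
\[
\rho^\ell<s_\ell\le s_{\ell+1}\le\min\{\rho^{\ell+1},k\}.
\]
Apply Lemma~\ref{lem:detector}(a) to the restriction of $x$ to the level-$\ell$ cluster of $j$. It shows that probe $\ell$ is nonzero with probability at least $1-1/q$. In both cases $j$ is accepted with probability at least $1-\delta$.

\emph{Few other indices are accepted.}
Call a level-$\ell$ cluster \emph{crowded} if it contains more than $\rho^\ell/q^2$ elements of $S$. Each tree has at most $\lfloor q^2|S|/\rho^\ell\rfloor\le N_\ell/q^2$ crowded clusters at level $\ell$. Call $j$ \emph{suspect} if, for some $\ell$, its level-$\ell$ cluster is crowded in at least $D/q$ trees. By Lemma~\ref{lem:trees} and~\eqref{eq:params}, the number of suspect indices is at most
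\[
\sum_{\ell\ge1}8q\cdot\frac{q^2|S|}{\rho^\ell}\le\frac{16q^3|S|}{\rho}\le\epsilon|S|.
\]
Suppose $j\notin S$ is not suspect. Except with probability at most $(h-1)/q$, no cluster of $j$ is crowded in the chosen tree. Condition on such a tree. By Lemma~\ref{lem:hash}, the row of probe $0$ meets $S$ with probability at most $1/q$. By Lemma~\ref{lem:detector}(b), the row of probe $\ell\ge1$ meets $S$ with probability at most $(\rho^\ell/q^2)(2q/\rho^\ell)=2/q$. Hence $P_j(x)\le3t/q\le\delta$.

\emph{Number of measurements and running time.}
By~\eqref{eq:N}, there are $DN_1M_0\cdot2q\rho=O(q^7k\rho\log^2n)$ rows at level $0$. At each of the fewer than $q$ other levels there are $DN_\ell M_\ell=O(q^6k\rho\log n\log(qn))$ rows. So $m=O(q^8k\rho\log^2n)$, and $\rho=O(k^{1/t}+q^3/\epsilon)$ gives the bound. Each probe is located with $O(1)$ operations from the tables of $f_d$ and $g_a$.
\end{proof}

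When $\delta$ is large, the decoder can afford to skip some levels.

\begin{corollary}\label{cor:delta}
Fix $t$, $\delta$ and an integer $L$ with $t\le L<t/\gamma$, where $\gamma$ is given by~\eqref{eq:gamma}. There is a one-bit $(k,\epsilon,t,\delta)$-local scheme with $m=O((k/\epsilon+k^{1+1/L})\log^2n)$ and constant query time.
\end{corollary}

\begin{proof}
Take the scheme of Theorem~\ref{thm:upper} with $L$ probes and a small constant error $\delta'<\delta$. The new decoder accepts outright with probability $\delta-\delta'$. Otherwise it makes a uniformly random $t$ of the planned probes (all of them, if there are fewer), and accepts if one is nonzero. An index previously accepted with probability at most $\delta'$ is now accepted with probability at most $\delta$. A support element is rejected with probability at most
\[
(1-\delta+\delta')\bigl(1-(1-\delta')t/L\bigr).
\]
As $\delta'\to0$, this tends to $(1-\delta)(1-t/L)<(1-\delta)(1-\gamma)=\delta$.
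\end{proof}

\subsection{Recovering the whole superset}

A local decoder can guide the usual descent through dyadic intervals~\cite{CM05,CN20}. This gives the sublinear-time superset recovery asked for in~\cite{LM25}, with a randomized decoder. We have not optimized the logarithmic factors, which are larger than those in~\cite{LM25}.

\begin{corollary}\label{cor:list}
Let $1/(2k)\le\epsilon\le1$. There are a matrix $A$ with $\tilde O(k/\epsilon)$ rows and a randomized algorithm with probe access to $\nz(Ax)$ that have the following property. For every $k$-sparse $x\in\R^n$, with probability at least $1-1/n$, the algorithm runs in time $\tilde O(k)$ and outputs a set $\hat S\supseteq\supp(x)$ with $|\hat S|\le(1+\epsilon)|\supp(x)|$.
\end{corollary}

\begin{proof}
By padding, assume that $n\ge4$ is a power of two. For $0\le i\le\lceil\log k\rceil$, take a $(2^{i-1},2^i,4)$-load detector $B^{(i)}$. It has $O(\log n)$ nonzero entries per column. Let $\tilde x$ be the concatenation of the blocks $B^{(i)}x_I$, over all $i$ and all dyadic intervals $I\subseteq[n]$. The vector $\tilde x$ depends linearly on $x$, has dimension $\mathrm{poly}(n)$, and has at most $\tilde k=O(k\log^3n)$ nonzero entries.

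Apply Theorem~\ref{thm:upper} to $\tilde x$ with parameters $(\tilde k,1,\lceil\log\tilde k\rceil,1/8)$, and to $x$ with parameters $(k,\epsilon,\lceil\log k\rceil,1/3)$. Together these are $\tilde O(k/\epsilon)$ measurements of $x$.

A \emph{trial} for $(I,i)$ runs the first decoder on a uniformly random coordinate of the block $B^{(i)}x_I$. If $I$ meets the support, take $i$ with $2^{i-1}<|\supp(x_I)|\le2^i$. A trial then accepts with probability at least $\frac34\cdot\frac78>\frac12$. If $I$ misses the support, all its blocks are zero. For all but at most $\tilde k$ such intervals, every trial accepts with probability at most $1/8$.

Say that $I$ \emph{passes} if, for some $i$, at least a quarter of $C\log n$ independent trials accept, where $C$ is a large constant. With probability at least $1-1/(2n)$, all intervals that meet the support pass, and at most $\tilde k$ others do. Starting from $[n]$, test the two halves of each interval that passes. This examines $\tilde O(k)$ intervals and yields $\tilde O(k)$ singletons, among them the whole support. Finally, keep a singleton if the second decoder accepts it in a majority of $C\log n$ runs. With probability at least $1-1/(2n)$, this keeps the support and at most $\epsilon|\supp(x)|$ other indices.
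\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $A$ is an arbitrary real matrix, the decoder may be adaptive, and $\gamma$ is as in~\eqref{eq:gamma}. Every local scheme satisfies
\begin{equation}\label{eq:mk}
m\ge k.
\end{equation}
Otherwise $Az=0$ for some nonzero $k$-sparse $z$, and any $j\in\supp(z)$ gives $1-\delta\le P_j(z)=P_j(0)\le\delta$.

\subsection{One-bit probes}

As in~\cite{ABK17,MMP22}, we use large entries of the signal to mask small ones. The new step is to insert $j$ into the support in several ways that alter pairwise disjoint sets of measurements. The decoder has to watch all of these sets. The term $k/\epsilon$ is known up to logarithmic factors~\cite{MMP22}; we include its short proof.

\begin{theorem}\label{thm:onebit}
Let $1/(2k)\le\epsilon\le1$ and $L=\lfloor t/\gamma\rfloor$. Every one-bit $(k,\epsilon,t,\delta)$-local scheme with $m\le n/8$ satisfies
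\[
m\ge\max\Bigl\{\frac{k^{1+1/L}}{18},\ \frac{k}{48\epsilon}\Bigr\}.
\]
\end{theorem}

\begin{proof}
\emph{Masking the dense rows.}
Draw $k_0=\lfloor k/4\rfloor$ independent uniform indices. Let $S$ be the set of their values, and let $Z$ be the set of rows that do not meet $S$. Write $\pi_r$ for the fraction of nonzero entries in row $r$. The average number of nonzero entries in a column of $A^Z$ has expectation
\[
\sum_r\pi_r(1-\pi_r)^{k_0}\le\frac{m}{k_0+1}\le\frac{4m}{k}.
\]
Fix $S$ for which this average is at most $4m/k$, and put $w=8m/k$. Let $F$ consist of the columns outside $S$ with at most $w$ nonzero entries in $Z$. By Markov's inequality and~\eqref{eq:mk},
\[
|F|\ge n/2-k/4>m+k.
\]
Choose $x$ with support $S$ such that $A^rx\ne0$ for all $r\notin Z$. For any $z$ and all small enough $\tau>0$, the outcomes for $x$ and $x+\tau z$ differ exactly on
\[
E(z):=\{r\in Z:A^rz\ne0\}.
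\]

\emph{The term $k^{1+1/L}$.}
The columns of $F$ that lie outside the span of the other columns of $F$ are linearly independent, so there are at most $m$ of them. Also, at most $k$ indices $j\in F$ have $P_j(x)>\delta$. Fix $j\in F$ of neither kind. For every $H\subseteq Z$, the vector $A^H_j$ is a combination of at most $|H|$ vectors $A^H_i$ with $i\in F\setminus\{j\}$.

Put $H_0=\varnothing$. Given $H_\ell$, we can therefore choose $z^{(\ell)}\in\R^F$ with
\[
z^{(\ell)}_j=1,\qquad A^{H_\ell}z^{(\ell)}=0,\qquad|\supp(z^{(\ell)})|\le1+|H_\ell|.
\]
Set $H_{\ell+1}=H_\ell\cup E(z^{(\ell)})$. By construction the sets $E(z^{(\ell)})$ are pairwise disjoint. Since $|E(z^{(\ell)})|\le w(1+|H_\ell|)$, induction gives $1+|H_\ell|\le(1+w)^\ell$.

Suppose that $(1+w)^L\le k/2$. Then for $0\le\ell\le L$ the signal $x+\tau z^{(\ell)}$ is $k$-sparse and has $j$ in its support. Let $R$ be the set of rows probed on signal $x$ and input $j$, conditioned on rejection. A run that avoids $E(z^{(\ell)})$ proceeds identically on $x+\tau z^{(\ell)}$. Hence
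\[
\delta\ge(1-\delta)\Pr\bigl(R\cap E(z^{(\ell)})=\varnothing\bigr).
\]
So $R$ meets each of $L+1$ disjoint sets with probability at least $\gamma$. This gives $t\ge(L+1)\gamma$, contradicting the definition of $L$. We conclude from~\eqref{eq:mk} that $9m/k\ge1+w>k^{1/L}/2$.

\emph{The term $k/\epsilon$.}
By~\eqref{eq:mk} we may assume $\epsilon<1/16$. For each nonzero row in $Z$, mark one column in which it is nonzero. Choose a set $T\subseteq F$ of $\lfloor\epsilon k\rfloor+1$ unmarked columns, so that $|T|\le3\epsilon k\le k/4$. Let $S'$ be the set of columns marked by those rows of $Z$ that meet $T$. Then $|S'|\le w|T|$, and every row that meets $T$ also meets $S\cup S'$.

Choose $x'$ with support $S\cup S'$ such that $A^rx'\ne0$ for all rows meeting this support. Adding small enough nonzero entries on $T$ changes no outcome. If $w|T|\le k/2$, both signals are $k$-sparse, so $P_i(x')\ge1-\delta$ for all $i\in T$. This is impossible, because $T$ misses $\supp(x')$ and $|T|>\epsilon k$. Thus $w>k/(2|T|)\ge1/(6\epsilon)$.
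\end{proof}

\subsection{Linear probes: hiding from a random set of rows}\label{sec:hide}

Masking fails for linear probes, since a decoder may combine several dense rows to cancel the large entries. The following notion describes what it can still detect.

\begin{definition}
Given $S\subseteq[n]$, a set $R$ of rows \emph{exposes} $z\in\R^n$ if there is no $u\in\R^S$ with $A^Rz=A^Ru$.
\end{definition}

If $R$ does not expose $z$, then no subset of $R$ does. For the rest of the section, fix a linear $(k,\epsilon,t,\delta)$-local scheme.

\begin{lemma}\label{lem:expose}
Let $1\le|S|\le k/2$. For all but at most $k$ indices $j$, there is a distribution $\mu_{S,j}$ on sets of at most $t$ rows such that
\[
\mu_{S,j}\{R:R\text{ exposes }z\}\ge\gamma
\qquad\text{whenever }z_j\ne0\text{ and }|\supp(z)|\le k/2.
\]
\end{lemma}

\begin{proof}
Let $\Omega_j=\{x\in\R^S:P_j(x)\le\delta\}$. Each $x\in\R^S$ lies outside at most $2|S|\le k$ of these sets. Hence at most $k$ of them have Lebesgue measure zero. Take $j$ for which $\Omega_j$ has positive measure. Then $j\notin S$, since otherwise $\Omega_j\subseteq\{x:x_j=0\}$. Let $X$ be a random point of $\Omega_j$ that has a density on $\R^S$.

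Let $\phi_R(x)$ be the probability that, on signal $x$ and input $j$, the decoder probes exactly the rows in $R$ and rejects. Even for an adaptive decoder, $\phi_R(x)$ depends only on $A^Rx$. We have $\sum_R\E\phi_R(X)\ge1-\delta$. Let $\mu_{S,j}(R)$ be proportional to $\E\phi_R(X)$.

Let $z$ be as in the statement. If $R$ does not expose $z$, pick $u\in\R^S$ with $A^Rz=A^Ru$. Translation is continuous in $L^1(\R^S)$, so
\[
\E\phi_R(X+\tau z)=\E\phi_R(X+\tau u)\longrightarrow\E\phi_R(X)\qquad(\tau\to0).
\]
For $\tau\ne0$, the signal $X+\tau z$ is $k$-sparse and has $j$ in its support. Hence $\sum_R\E\phi_R(X+\tau z)\le\delta$. Keep only the finitely many $R$ that do not expose $z$, and let $\tau\to0$. This gives $(1-\delta)\,\mu_{S,j}\{R:R\text{ does not expose }z\}\le\delta$, which is the claim.
\end{proof}

A \emph{$p$-random} set contains each row independently with probability $p$. The next lemma is the key step. It hides $j$ from any prescribed rows $K$ together with about $k/20$ random rows, and the random rows add nothing to the sparsity of the hiding vector.

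\begin{lemma}\label{lem:hide}
Suppose $m\le n/10$, and put $p=k/(20m)$. Independently, let $S$ be the set of values of $\lfloor k/2\rfloor$ independent uniform indices, let $H\subseteq[m]$ be $p$-random, and let $j\in[n]$ be uniform. With probability at least $4/5$, the following holds:
\begin{quote}
$(\ast)$ For every $K\subseteq[m]$ there is a vector $z$, with $z_j=1$ and $|\supp(z)|\le|K|+1$, that $K\cup H$ does not expose.
\end{quote}
\end{lemma}

\begin{proof}
Call an index $i$ \emph{neutral} if $H$ does not expose $\mathbf e_i$, that is, if $A_i^H$ lies in the column space of $A^H_S$.

Condition on $H$. The indices drawn for $S$, together with $j$, give $\lfloor k/2\rfloor+1$ independent and identically distributed columns of $A^H$. At most $|H|$ of them lie outside the span of the others. By symmetry,
\[
\Pr(j\text{ is not neutral})\le\frac{\E|H|}{\lfloor k/2\rfloor+1}\le\frac1{10}.
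\]
Next condition on $S$ and $H$, which determine the neutral indices. At most $m$ neutral columns of $A$ lie outside the span of the other neutral columns. The index $j$ is one of these with probability at most $m/n\le1/10$. So with probability at least $4/5$, the column $A_j$ lies in the span of the neutral columns $A_i$ with $i\ne j$.

Assume this, and fix $K$. Let $\Pi$ be the linear map that restricts a vector in $\R^m$ to $K\cup H$ and then reduces it modulo the column space of $A_S^{K\cup H}$. From a neutral column we can subtract a combination of the columns in $S$ so that the result vanishes on $H$. Hence the images under $\Pi$ of all neutral columns lie in the image of the vectors supported on $K$, a space of dimension at most $|K|$. It follows that $\Pi(A_j)=\sum_ic_i\Pi(A_i)$, where the sum has at most $|K|$ terms, all with $i\ne j$. Take $z=\mathbf e_j-\sum_ic_i\mathbf e_i$.
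\end{proof}

\subsection{Linear probes: sampling the decoder's queries}

We next show that a random set of rows, enlarged by a small kernel $K$, contains a probe set from any sufficiently likely family. The lemma is a form of the robust daisy lemma of Goldberg, Gur and Saraogi~\cite{GGS25}. The proof follows their method, and we include it to obtain the parameters we need.

We use Janson's inequality~\cite{Jan90}. If $H$ is $p$-random, $Q_1,\dots,Q_N$ are nonempty sets, and $w_1,\dots,w_N>0$, then
\begin{equation}\label{eq:janson}
\Pr(\text{no }Q_i\subseteq H)\le e^{-\nu^2/(2\Delta)},\qquad
\nu=\sum_iw_ip^{|Q_i|},\qquad
\Delta=\sum_{i,i':\,Q_i\cap Q_{i'}\ne\varnothing}w_iw_{i'}p^{|Q_i\cup Q_{i'}|}.
\end{equation}
The last sum is over ordered pairs, including $i=i'$. The usual statement has all $w_i=1$. The weighted form follows by repeating sets, scaling and continuity.

\begin{lemma}\label{lem:daisy}
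Let $\mu$ be a distribution on subsets of $[m]$ of size at most $t$. Let $L\ge t$ be an integer, $\eta>0$, $0<p<1$, $\Lambda\ge2$, and $\sigma=\Lambda/p$. There are $\ell\in\{0,\dots,L\}$ and $K\subseteq[m]$ with $|K|\le t\sigma^\ell$ such that every family $\mathcal E$ with $\mu(\mathcal E)\ge\frac{t}{L+1}+\eta$ satisfies
\[
\Pr(\text{no member of }\mathcal E\text{ is contained in }K\cup H)\le\exp(-\eta\Lambda\sigma^\ell/4),
\]
where $H$ is $p$-random.
\end{lemma}

\begin{proof}
Discard sets of probability zero. Put $\deg(r)=\mu\{R:r\in R\}$. If $\deg(r)>0$, the \emph{level} of $r$ is the integer $\lambda\ge1$ with $\sigma^{-\lambda}<\deg(r)\le\sigma^{1-\lambda}$. Let $K_\ell$ be the set of rows of level at most $\ell$. The degrees sum to at most $t$, so $|K_\ell|\le t\sigma^\ell$.

\emph{Choosing the kernel.}
Call $R$ \emph{$\ell$-good} if, for every $u\ge1$, fewer than $u$ of its rows have level in $(\ell,\ell+u]$. With $\psi(\ell)=\ell-|R\cap K_\ell|$, this says that $\psi(\ell')>\psi(\ell)$ for all $\ell'>\ell$. We have $\psi(0)=0$, $\psi(\ell+1)\le\psi(\ell)+1$, and $\psi(\ell)\ge\ell-t$.

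For each integer $0\le v\le L-t$, let $\ell_v$ be the largest $\ell$ with $\psi(\ell)\le v$. Then $\ell_v\le L$, $\psi(\ell_v)=v$, and $R$ is $\ell_v$-good. The $\ell_v$ are distinct, so $R$ fails to be $\ell$-good for at most $t$ of the values $\ell\in\{0,\dots,L\}$. By averaging, there is an $\ell$ for which the sets that are not $\ell$-good have total probability at most $t/(L+1)$. Take $K=K_\ell$.

\emph{Sampling.}
Let $\mathcal E'$ consist of the $\ell$-good members of $\mathcal E$. We may assume that none of them is contained in $K$. Apply~\eqref{eq:janson} to the sets $R\setminus K$ for $R\in\mathcal E'$, with weights $\mu(R)p^{-|R\setminus K|}$. Then $\nu=\mu(\mathcal E')\ge\eta$, and
\[
\Delta=\sum_{R\in\mathcal E'}\mu(R)\sum_{R'\in\mathcal E':\,(R\cap R')\setminus K\ne\varnothing}\mu(R')\,p^{-|(R\cap R')\setminus K|}.
\]
Fix $R$, and list $R\setminus K$ as $r_1,r_2,\dots$ in order of nondecreasing level. As $R$ is $\ell$-good, $r_u$ has level greater than $\ell+u$. Thus $\deg(r_u)\le\sigma^{-\ell-u}$. Group the sets $R'$ by the largest $u$ with $r_u\in R'$. In group $u$ we have $|(R\cap R')\setminus K|\le u$. The inner sum is therefore at most
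\[
\sum_{u\ge1}p^{-u}\sigma^{-\ell-u}=\sigma^{-\ell}\sum_{u\ge1}\Lambda^{-u}\le\frac{2}{\Lambda\sigma^\ell}.
\]
Hence $\nu^2/(2\Delta)\ge\nu\Lambda\sigma^\ell/4\ge\eta\Lambda\sigma^\ell/4$.
\end{proof}

\subsection{The lower bound for linear probes}

\begin{theorem}\label{thm:linear}
Let $L$ be a positive integer with $\eta:=\gamma-\frac{t}{L+1}>0$; for example, $L=\lfloor t/\gamma\rfloor$. Every linear $(k,\epsilon,t,\delta)$-local scheme with $m\le n/10$ satisfies
\[
m\ge\frac{\eta\,k^{1+1/L}}{1600\,t^2\ln n}.
\]
\end{theorem}

\begin{proof}
Since $\gamma<1$, we have $L\ge t$. Put
\[
p=\frac{k}{20m},\qquad\Lambda=\frac{20t^2\ln n}{\eta},\qquad\sigma=\frac\Lambda p=\frac{400\,t^2m\ln n}{\eta k}.
\]
We will show that $\sigma^L>k/(4t)$. As $(4t)^{1/L}\le(4t)^{1/t}\le4$, this gives $\sigma>k^{1/L}/4$, which is the theorem. Suppose instead that $2t\sigma^L\le k/2$.

\emph{Fixing $S$ and $j$.}
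Draw $S$, $H$ and $j$ as in Lemma~\ref{lem:hide}. By~\eqref{eq:mk}, the index $j$ is one of the exceptions in Lemma~\ref{lem:expose} with probability at most $k/n\le1/10$. We can therefore fix $S$ and $j$ so that $\mu=\mu_{S,j}$ exists and $(\ast)$ holds with probability at least $7/10$ over $H$. Let $\ell$ and $K$ be given by Lemma~\ref{lem:daisy} for $\mu$. They do not depend on $H$. Put
\[
s:=|K|+1\le2t\sigma^\ell\le k/2.
\]
For a vector $z$ with $z_j=1$ and $|\supp(z)|\le s$, let $\mathcal E_z$ be the family of sets of at most $t$ rows that expose $z$. By Lemma~\ref{lem:expose}, $\mu(\mathcal E_z)\ge\gamma=\frac t{L+1}+\eta$.

\emph{Counting the families $\mathcal E_z$.}
There are at most $n^s$ choices for $T=\supp(z)$. Fix one. For each set $R$ of at most $t$ rows, the vectors in $\R^T$ that $R$ does not expose form a subspace $W_R$. Let $W$ be the intersection of those $W_R$ that contain $z$. Then $z\in W_R$ if and only if $W\subseteq W_R$, so $W$ determines $\mathcal E_z$. Since $\dim\R^T\le s$, the space $W$ is an intersection of $s$ of the subspaces $W_R$, with repetition allowed. There are at most $(m+1)^t\le n^t$ sets $R$, including the empty set. So the number of distinct families is at most
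\[
n^{s+ts}\le\exp(4t^2\sigma^\ell\ln n).
\]

\emph{The contradiction.}
By Lemma~\ref{lem:daisy}, each family has no member inside $K\cup H$ with probability at most $\exp(-5t^2\sigma^\ell\ln n)$. By a union bound, with probability at least $1-1/n\ge9/10$ every family has such a member. In that event $K\cup H$ exposes every $z$ with $z_j=1$ and $|\supp(z)|\le|K|+1$, so $(\ast)$ fails. But $(\ast)$ holds with probability at least $7/10$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:linear} allow $t$ to grow. They therefore also identify the number of probes at nearly optimal compression.

\begin{corollary}\label{cor:nearlinear}
Let $n\ge4$, let $\delta=1/3$, and let $\epsilon$ be constant. There is a one-bit local scheme with $m=\tilde O(k)$ and $t=\lceil\log k/\log\log n\rceil$. Conversely, for each constant $C$, every linear local scheme with $m\le\min\{k\log^Cn,\ n/10\}$ has $t=\Omega(\log k/\log\log n)$.
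\end{corollary}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:upper} and note that $k^{1/t}\le\log n$. For the second, we may assume $t\le\log k$. Here $\gamma=1/2$, so $L=4t$ gives $\eta>1/4$. Theorem~\ref{thm:linear} yields $k^{1/(4t)}=O(\log^{C+3}n)$. Now take logarithms.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For fixed $t$ and small constant error, local access to an $\epsilon$-superset of the support costs $\min\{n,\ k/\epsilon+k^{1+1/t}\}$ one-bit measurements, up to a factor $O(\log^2n)$. The exponent $1+1/t$ remains necessary for unquantized linear measurements. This makes precise the role of accidental zeros that was raised in~\cite{LM25}. They cost at most polylogarithmic factors when a randomized decoder outputs the whole superset, and a polynomial factor when it answers one query with a constant number of probes.

Several questions remain. The first is whether $O(k\log(n/k))$ measurements, with no further logarithmic factors, allow polylogarithmically many probes for constant $\epsilon$. The second concerns linear probes with no false positives. For fixed $t\ge2$ and small error, our bounds leave that problem between $k^{1+1/t}$ and $k^2$, up to logarithmic factors. Finally, our matrices come from the probabilistic method, and explicit ones with the same tradeoff would be of interest.

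\end{document}
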